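# Conditions for maximum compatibility to succeed on sufficiently large trees under gamma-distributed rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether adding taxa can remove the long-branch attraction that misleads maximum compatibility, when site rates follow a gamma distribution of shape $\alpha$. Suppose that the substitution rates and edge lengths lie between fixed positive bounds. We show that the method is then consistent on every tree with sufficiently many leaves, and that on $n$ leaves it needs order $n^{\alpha+1}\log n$ sites. Maximum parsimony does not share this property. For the symmetric $r$-state model we find the asymptotic number of leaves required as the lower bound on edge lengths tends to zero. For that model with independent, identically distributed exponential edge lengths, the number of edges missed with unlimited data has an explicit Poisson limit, which depends on neither the tree shape nor the mean edge length.

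**Key words.** Trees, maximum compatibility, long-branch attraction, rates across sites, Poisson approximation.

**AMS subject classifications.** 05C05, 60C05, 92D15

**Abbreviated title.** Compatibility on large trees

## 1 Preliminaries

*Maximum compatibility* (MC) and *maximum parsimony* (MP) are two classical methods for inferring an evolutionary tree from characters. Throughout, a *tree* has a leaf set $X$ of size $n$, and all its other vertices have degree 3. A *character* is a function $f:X\to\{0,\dots,r-1\}$, where $r\ge2$. Its *parsimony score* $L(f,T)$ is the least number of edges of $T$ whose ends receive different states in an extension of $f$ to all vertices. We call $f$ *convex* on $T$ if $L(f,T)=|f(X)|-1$. MP chooses the trees of least total score, and MC chooses those on which the most characters are convex.

Each edge $e$ determines a *split* $\beta_e$ of $X$ into two parts. A family of splits *generates* the partition of $X$ in which two leaves share a block precisely when no split of the family parts them. A character is convex on $T$ if and only if its partition of $X$ is generated by splits of $T$, and at most $r-1$ splits are needed (see [10] for background). We say that $f$ *separates* a split if no state occurs on both of its sides. Thus $f$ separates each split in a family that generates its partition.

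Fix $\alpha>0$ and $\rho\ge1$. In a *$\Gamma$-model*, the tree $T$ is rooted at a vertex and each edge $e$ has a length $\ell(e)>0$. A site draws

- a rate $\lambda$ from the gamma distribution with mean 1 and shape $\alpha$ [13];
- a state for the root;
- for each edge, a rate matrix $Q_e$ with off-diagonal entries in $[1/\rho,\rho]$.

The joint law of these choices is otherwise arbitrary. The state then evolves away from the root as a Markov chain, which runs on $e$ for time $\lambda\ell(e)$ with matrix $Q_e$. This produces a random character $F$, and the data consist of $k$ independent copies of $F$. The usual GTR+$\Gamma$ model with positive rates is an example. In the *$N_r+\Gamma$ model*, the root state is uniform and independent of $\lambda$, and every off-diagonal entry is $1/(r-1)$.

A method is *consistent* if the probability that it selects $T$ alone tends to 1 as $k\to\infty$. A *limit tree* is a tree $T'$ that maximizes $\mathbb P(F\text{ is convex on }T')$. By the law of large numbers, MC is consistent if $T$ is the only limit tree, and inconsistent if $T$ is not a limit tree.

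Felsenstein [3] showed that both methods can be inconsistent when two long edges are joined by a short one. Steel [11] gave sufficient conditions for consistency on any number of leaves, under the symmetric model with a single rate. For MP, his condition compares the shortest interior edge with the square of the total tree length. For MC, with $r=2$, it compares that edge with the square of the longest edge. Enlarging the tree thus works against the first condition and leaves the second unchanged. We ask whether, once rates vary across sites, enlarging the tree can actually help.

Several earlier results point in this direction. Felsenstein [4] derived compatibility from likelihood when every character is either slow or fast, and Pisani [8] used it empirically to discard fast sites. Scotland and Steel [9] proved that MC succeeds on many taxa when each two-state character is either free of homoplasy or completely random. In their model the slow characters cannot mislead, so long-branch attraction does not arise. Martyn and Steel [6] observed that very slow sites can make the sequence length needed to resolve long edges polynomial. Mossel and Roch [7] showed that sites on large trees can be sorted by rate, and obtained a reconstruction algorithm for general rate distributions. Our use of disjoint paths in Lemma 2 comes from their work. We know of no earlier consistency theorem for MC on large trees under a continuous distribution of rates.

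Here we show that, for large trees satisfying a mild regularity condition, the relevant quantity is the square of the longest edge *divided by* the total tree length (Theorem 1). The added taxa need not break up the long edges, or lie anywhere near them. Under $N_r+\Gamma$ we determine the exact constant, and the limiting number of errors for exponential edge lengths (Theorem 2).

## 2 Sufficient conditions on large trees

**Definitions.** Let $s=\sum_e\ell(e)$. Let $\ell_+$ be the greatest edge length, and $\ell_-$ the least length of an interior edge. Put
$$q(e)=\ell(e)/s,\qquad \eta=\ell_+/s\ge \frac1{2n}.$$
For a set $B$ of edges, $\ell(B)$ and $q(B)$ denote sums over $B$, while $w(B)=\prod_{e\in B}q(e)$.

Our regularity condition is
$$n^{1/3}\max\{1,\ell_+\}\le s\le n^2. \tag{1}$$
It holds for large $n$ when all lengths lie in a fixed interval $[a,b]$ with $a>0$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $r,\rho,\alpha$ and any other parameters declared fixed, and $n$ is taken sufficiently large in terms of these.

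Given another tree $T'$, let $D$ be the set of edges of $T$ whose splits are absent from $T'$, and let $d=|D|$. Then $T'$ has exactly $d$ splits absent from $T$, which we call *new*. Put
$$\Delta(T')=\mathbb P(F\text{ is convex on }T)-\mathbb P(F\text{ is convex on }T').$$

For a set $B$ of edges of $T$, let $\sigma(B)$ be the partition in which two leaves share a block when the path between them contains an even number of edges of $B$. We call $B$ a *cut* for a split $\beta$ if it is minimal, under inclusion, with $\sigma(B)=\beta$. Let $W_i$ be the sum of $w(B)$ over all cuts of size $i$ for new splits. Note that $W_1=0$.

Let $H$ be the set of edges that carry at least one substitution. Then:

$$\text{if }F\text{ separates }\beta,\text{ then }H\text{ contains a cut for }\beta. \tag{2}$$

Indeed, colour each component of $T-H$ by the side of $\beta$ containing its leaves, and colour leafless components arbitrarily. The two-coloured edges form a set $B\subseteq H$ with $\sigma(B)=\beta$.

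We start with the combinatorial facts that we need.

**Lemma 1**

1. *A split has at most $2^{8i}$ cuts of size $i$.*
2. *If two distinct pairs of edges have the same image under $\sigma$, then they are complementary pairs among the four edges adjacent to some interior edge. At most two pairs have any given image.*
3. *For $i\ge2$, we have $W_i\le 2^{8i+1}\min\{d\eta^i,\eta^{i-1}\}$.*

*Proof:* For a set $U$ of interior vertices, let $\partial U$ be the set of edges with exactly one end in $U$. Then $\sigma(B)=\sigma(B')$ if and only if $B\triangle B'=\partial U$ for some such $U$. Distinct components of $U$ have disjoint boundaries, and a component with $j$ vertices has $j+2$ boundary edges.

*Part 1:* Fix a smallest cut $B_0$ for the split. If $B$ is a cut of size $i$, then $B\triangle B_0=\partial U$ with $|U|\le2i$. The boundary of each component of $U$ meets $B_0$, since otherwise it could be deleted from $B$. We can therefore find $U$ by testing the ends of the edges in $B_0$ for membership, and then the neighbours of each vertex found. This takes at most $2i+6i$ tests, and $U$ determines $B$.

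*Part 2:* The symmetric difference of the pairs has two or four edges. It must therefore be the boundary of two adjacent interior vertices. Either pair determines these vertices.

*Part 3:* The bound involving $d$ follows from Part 1. For the other, order the edges so that $q_1\ge q_2\ge\cdots$, and put $q_{2n-2}=0$. Deleting the first $m$ edges divides $X$ into at most $m+1$ blocks. A tree has fewer than $2m$ splits whose sides are unions of these blocks. Hence the number $M_m$ of cuts of size $i$ for new splits that lie among the first $m$ edges is at most $2^{8i+1}m$. Charging each cut to its last edge gives
$$W_i\le\eta^{i-1}\sum_m(M_m-M_{m-1})q_m=\eta^{i-1}\sum_mM_m(q_m-q_{m+1})\le2^{8i+1}\eta^{i-1}.\qquad\square$$

It is convenient to work with $u=\lambda s$, which has density
$$Au^{\alpha-1}e^{-\alpha u/s},\qquad\text{where } A=\frac{(\alpha/s)^\alpha}{\Gamma(\alpha)}.$$
We write $\mathbb P_u$ for probability conditional on $u$. The bounds in this section are uniform in the root state and the matrices $Q_e$, so we may condition on these too. Put $K=\lceil4(r+2\alpha+6)\rceil$.

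The next lemma shows that no tree, however it is chosen, can make much use of the fast sites.

**Lemma 2** *Assume (1). Let $T'$ be any tree, and let $\mathcal B$ be a family of cuts for at most $2n$ splits. Then*
$$\mathbb P(F\text{ is convex on }T',\ u>\log^2n)\le CA\eta^3, \tag{3}$$
$$\mathbb P(F\text{ is convex on }T',\ H\text{ contains a member of }\mathcal B)\le CA\Big(\eta^3+\sum_{B\in\mathcal B,\ |B|\le K}w(B)\Big). \tag{4}$$

*Proof:* Put $\omega=n^{-2\alpha-4}$. By (1), $n\omega\le CA\eta^3$ and $\eta\le n^{-1/3}$.

We first find a family of short disjoint paths. Choose an even subset of $X$ uniformly at random, and retain the edges with an odd number of chosen leaves on each side. The retained edges form disjoint leaf-to-leaf paths. Any given path of $j$ edges is wholly retained with probability $2^{-j}$.

Let $J=\lceil\log_2(2n)\rceil$. An edge is the first edge of fewer than $2n$ paths with $J+2$ edges. So, with probability at least $\frac12-\frac14$, it lies on a retained leaf-to-leaf path with at most $2J+1$ edges. Taking expectations, we obtain disjoint leaf-to-leaf paths $P_1,P_2,\dots$ with
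$$\sum_iq(P_i)\ge\tfrac14,\qquad q(P_i)\le\delta:=(2J+1)\eta=O(n^{-1/3}\log n).$$

Fix a set $B$ of at most $K$ edges, possibly empty, and discard the paths that use an edge of $B$. The remaining paths have total $q$-length at least $1/5$. Let $Y_i$ indicate that the two ends of $P_i$ have different states.

Treat each remaining path, and each edge outside these paths, as a piece of $T$. Reveal the process piece by piece, in order of distance from the root. Given the past, the process on a piece is a Markov chain started at its vertex nearest the root.

Over a stretch of duration $t$, the chain ends in its initial state with probability at least $c$, and in any other specified state with probability at least $c\min\{1,t\}$. For $t\le1$ this follows by considering zero or one substitution. For $t>1$, apply that bound to the last unit of time. Consequently
$$c\min\{1,uq(P_i)\}\le\mathbb P_u(Y_i=1\mid\text{past})\le\min\{1-c,\ Cuq(P_i)\}. \tag{5}$$
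Also, a single edge $e$ belongs to $H$ with conditional probability at most $Cuq(e)$.

At most $(2n)^{r-1}$ partitions come from characters that are convex on $T'$. Convexity therefore restricts the vector $Y=(Y_i)$ to at most this many values.

If $u>\log^2n$, then by (5) each value of $Y$ has probability at most
$$\exp\Big(-c\sum_i\min\{1,uq(P_i)\}\Big)\le\exp\big(-c\min\{u,1/\delta\}/5\big).$$
This is smaller than any fixed power of $1/n$, which proves (3).

Now let $u\le\log^2n$. Then $Cu\delta\le n^{-1/4}$, so each value of $Y$ with more than $K$ ones has probability at most $n^{-K/4}$. Hence the probability that $F$ is convex on $T'$ and $\sum Y_i>K$ is at most $\omega$. On the other hand, (5) gives
$$\mathbb P_u\Big(\sum Y_i\le K,\ B\subseteq H\Big)\le2^K\,\mathbb E_u\big[2^{-\sum Y_i}\mathbf 1_{B\subseteq H}\big]\le Cu^{|B|}w(B)e^{-cu}.$$
There are at most $Cn$ members of $\mathcal B$ of size at most $K$. By Lemma 1(1), the probability that $H$ contains a larger member is at most $2n\sum_{i>K}(Cu\eta)^i\le\omega$. Summing over $\mathcal B$, integrating over $u$ and adding (3) gives (4). $\square$

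These lemmas yield our first main result.

**Theorem 1** *Fix $r,\rho,\alpha$. The following statements hold for $\Gamma$-models.*

1. *If $n$ is sufficiently large and (1) holds, then every limit tree satisfies*
$$\ell(D)\le C\min\{\ell_+,\ d\,\ell_+^2/s\}.$$
*In particular, MC is then consistent if $\ell_->C\ell_+^2/s$.*
2. *Fix $0<a\le b$, and suppose that all edge lengths lie in $[a,b]$. Then MC is consistent for all sufficiently large $n$. Moreover, there are constants $c_1,c_2>0$ such that, as $n\to\infty$, the probability that MC selects $T$ alone tends to 1 if $k\ge c_2n^{\alpha+1}\log n$, and to 0 if $k\le c_1n^{\alpha+1}\log n$.*

**Remark:** A site that is convex on some large tree has typically evolved at a rate of order $1/s$. MC thus behaves as though every edge had been shrunk by this factor. Shrinking reduces the signal from one short edge less than it reduces the chance of parallel changes on two long edges. Part 1 also bounds the *total* length of the missed edges by a constant multiple of $\ell_+$, however short the interior edges may be.

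**Proof of Theorem 1** *Part 1:* Given $u$, the probability that the whole tree carries exactly one substitution, and that this lies on $e$, is at least $\rho^{-1}uq(e)e^{-r\rho u}$. Since $s\ge1$, integration gives
$$\mathbb P(\text{the only substitution lies on }e)\ge cAq(e). \tag{6}$$
If $e\in D$, the resulting character is convex on $T$ but not on $T'$.

Conversely, suppose that $F$ is convex on $T'$ but not on $T$. Any family of splits of $T'$ that generates its partition includes a new split. By (2), $H$ contains a cut for a new split. Lemmas 1(3) and 2 therefore give
$$\mathbb P(F\text{ is convex on }T'\text{ but not on }T)\le CA\min\{d\eta^2,\eta\}. \tag{7}$$
A limit tree has $\Delta(T')\le0$, so $q(D)\le C\min\{d\eta^2,\eta\}$. Now multiply by $s$.

*Part 2:* Here $s$ has order $n$, so consistency follows from Part 1. Also $A$ has order $n^{-\alpha}$, and $\eta$ and all the $q(e)$ have order $1/n$. Put $\nu=kn^{-\alpha-1}$.

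Suppose that $\nu\ge c_2\log n$, with $c_2$ large. By (6) and a Chernoff bound, there is $c_3>0$ such that, with probability tending to 1, every edge carries the only substitution at $c_3\nu$ or more sites. On this event, $T'$ can match the score of $T$ only if at least $c_3d\nu$ sites are convex on $T'$ but not on $T$. By (7), the number of such sites is binomial with mean at most $Cd\nu/n$. It reaches $c_3d\nu$ with probability at most
$$(C/n)^{c_3d\nu}\le n^{-4d}.$$

There are at most $(2n^2)^d$ trees with a given value of $d$. Indeed, we may choose $D$, contract it, and resolve each resulting vertex of degree $j$ in at most $(2n)^{j-3}$ ways. A union bound now proves the first assertion about $k$.

Suppose instead that $\nu\le c_1\log n$. For each interior edge $e$, fix a tree $T_e$ that lacks only the split $\beta_e$. Say that a site *supports* $e$ if it is convex on $T$ but not on $T_e$. Every family of splits of $T$ that generates the partition of such a site contains $\beta_e$. Hence a site supports at most $r-1$ edges. By (2), (4) and Lemma 1(1), it supports a given edge with probability at most $CA\eta\le Cn^{-\alpha-1}$.

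Let $Z$ count the interior edges that no site supports. If $c_1$ is small, then
$$\mathbb EZ\ge(n-3)(1-Cn^{-\alpha-1})^k\ge n^{3/4}.$$
Resampling one site changes $Z$ by at most $r-1$, and changes it at all with probability at most $Cn^{-\alpha}$. The Efron–Stein inequality [2] bounds the variance by half the sum, over sites, of the expected squared change. Thus $\operatorname{Var}Z=O(n\log n)$, and Chebyshev's inequality gives $\mathbb P(Z=0)\to0$. If $e$ is unsupported, then $T_e$ scores at least as well as $T$. $\square$

## 3 Exact conditions under the symmetric model

Throughout this section the model is $N_r+\Gamma$.

**Definitions.** Let
$$\phi(u)=e^{-u}\Big(1+\frac u{r-1}\Big)^{r-2},\qquad I=\int_0^\infty u^\alpha\phi(u)\,du,\qquad \kappa=\frac1{(r-1)I}\int_0^\infty u^{\alpha+1}\phi(u)\,du.$$
For example,
$$\kappa=\alpha+1\quad(r=2),\qquad \kappa=\frac{(\alpha+1)(\alpha^2+11\alpha+27)}{3(\alpha^2+9\alpha+17)}\quad(r=4).$$

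For an interior edge $e$, let $\ell_1,\ell_2$ be the lengths of the other edges at one end, and $\ell_3,\ell_4$ the lengths of those at the other end. Put
$$\tau(e)=\ell_1\ell_2+\ell_3\ell_4,\qquad M(T')=s^2W_2-\sum_{e\in D}\tau(e).$$
There are two nearest neighbour interchanges at $e$. They give $M(T')$ the values
$$x_1(e)=(\ell_1-\ell_4)(\ell_3-\ell_2),\qquad x_2(e)=(\ell_1-\ell_3)(\ell_4-\ell_2),$$
each of which is at most $\ell_+^2$.

**Lemma 3** *Fix $C_0$. If (1) holds, $T'\ne T$ and $\ell(D)\le C_0\ell_+$, then*
$$\frac{s^2\Delta(T')}{AI}=s\,\ell(D)-\kappa M(T')+O\Big(n^{-1/4}\big(s\,\ell(D)+d\,\ell_+^2\big)\Big). \tag{8}$$

*Proof:* Let $\Sigma$ be the set of $2d$ splits that belong to exactly one of $T,T'$. Call a cut of size at most two for a member of $\Sigma$ a *seed*. There are three kinds of seed:

- a single edge of $D$;
- the two other edges at one end of an edge of $D$;
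- a pair of edges that forms a cut for a new split.

If $F$ is convex on exactly one of the trees, then $H$ contains a cut for a member of $\Sigma$. We shall show that, up to a small error, the seeds contribute separately.

Say that two edges *conflict* if they are equal, adjacent, joined by an edge, or form a seed. We claim that the edges in conflict with a given edge $g$ have total $q$-length $O(\eta)$. At most 13 edges satisfy one of the first three conditions, and $q(D)\le C_0\eta$. Suppose that $h\notin D$ and that $\sigma(\{g,h\})$ is new. Then both $\beta_h$ and $\sigma(\{g,h\})$ are splits of $T'$, and the corresponding two edges of $T'$ have image $\beta_g$ under the map $\sigma$ for $T'$. By Lemma 1(2), applied to $T'$, there are at most two such $h$. This proves the claim.

It follows that the two-edge seeds meeting $D$ have total weight $O(\eta\,q(D))$. Call all other seeds *proper*. By Lemma 1(2), the total weight of all seeds is at most $q(D)+4d\eta^2$.

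Fix $u\le\log^2n$. The substitutions form a Poisson process, with mean $uq(e)$ on edge $e$. For a proper seed $B$, let $E_B$ be the event that one substitution can be chosen on each edge of $B$ so that the remaining substitutions are *clean*. This means that none lies on an edge of $D$, none lies on an edge in conflict with an edge of $B$, and no two lie on conflicting edges. On $E_B$ the choice is unique, and $B$ is the only seed in $H$. In particular, the events $E_B$ are disjoint.

For a Poisson process, the expected number of choices whose remainder has a given property is $u^{|B|}w(B)$ times the probability that a fresh copy of the process has that property. A fresh copy fails to be clean with probability $O((u+u^2)\eta)$. Therefore
$$\mathbb P_u(B\subseteq H,\ E_B\text{ fails})=O\big(u^{|B|}w(B)(u+u^2)\eta\big),$$
$$\mathbb P_u(E_B,\ |H\setminus B|=j)=u^{|B|}w(B)\Big(e^{-u}\frac{u^j}{j!}+O\big((u+u^2)\eta\big)\Big). \tag{9}$$
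By Lemma 1(1), $H$ contains a cut of size at least three for a member of $\Sigma$ with probability $O(du^3\eta^3)$. Thus, outside an event of probability $O(\varepsilon_u)$, where
$$\varepsilon_u=(1+u)^4\eta\,\big(q(D)+d\eta^2\big),$$
one of two things happens. Either $H$ contains no cut for a member of $\Sigma$, or some $E_B$ occurs and $B$ is the only such cut in $H$.

Consider the second case, and put $\beta=\sigma(B)$ and $j=|H\setminus B|$.

*Claim: For $y\notin D$, there is no nonempty connected set $U$ of interior vertices with $\partial U\subseteq H\cup\{y\}$.*

The only possible pair of adjacent edges in $H$ is $B$. If $B$ is such a pair, the third edge at their common vertex is in $D$, and so is outside $H\cup\{y\}$. Hence $U$ cannot be a single vertex. Each end vertex of the subtree on $U$ has two adjacent boundary edges, which must form $B$ or include $y$. So $U$ is a path, with $B$ at one end and $y$ at the other. The vertex next to the first end then has a boundary edge in $H\setminus B$ that conflicts with $B$. This contradiction proves the claim.

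The claim has two consequences. First, every component of $T-H$ contains a leaf. Second, by (2), a split common to $T$ and $T'$ can be separated by $F$ only if its edge belongs to $H$. Thus any family of splits of either tree that generates the partition of $F$ is contained in
$$\{\beta\}\cup\{\beta_x:x\in H\}.$$

Let $\Pi$ be the partition generated by $\beta$ and the splits $\beta_x$ with $x\in H\setminus B$. If $|B|=1$, its blocks are the leaf sets of the $j+2$ components of $T-H$. If $B=\{g,h\}$, any edge strictly between $g$ and $h$ has a split incompatible with $\beta$, and so belongs to $D$. Therefore $g$ and $h$ border a common component, and $\Pi$ merges just the two components beyond them. Again $\Pi$ has $j+2$ blocks.

Neighbouring components have different states. A generating family must therefore contain $\beta_x$ for every $x\in H\setminus B$. It must also contain $\beta$, unless $B=\{g,h\}$ and it contains both $\beta_g$ and $\beta_h$. If it contains two of $\beta,\beta_g,\beta_h$, then it generates the partition into components, which is convex on both trees because $H$ then avoids $D$. We conclude that $F$ is convex on exactly one tree if and only if its partition is $\Pi$. That tree is the one containing $\beta$.

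Given the positions of the substitutions in $E_B$, all $r(r-1)^{j+|B|}$ assignments of different states to neighbouring components are equally likely. The partition is therefore $\Pi$ with probability
$$\frac{(r-2)(r-3)\cdots(r-1-j)}{(r-1)^{j+|B|-1}},$$
where the numerator is 1 for $j=0$ and vanishes for $j>r-2$. Multiply by (9) and sum over $j$. The main term is $u^{|B|}w(B)\phi(u)/(r-1)^{|B|-1}$. Summing over seeds with the appropriate signs, and restoring the improper seeds at a cost $O(\varepsilon_u)$, we get
$$\mathbb P_u(F\text{ convex on }T)-\mathbb P_u(F\text{ convex on }T')=u\phi(u)q(D)-\frac{u^2\phi(u)}{r-1}\cdot\frac{M(T')}{s^2}+O(\varepsilon_u).$$

Finally, integrate over $u\le\log^2n$ and use (3) for larger $u$. By (1), both $\eta$ and $1/s$ are at most $n^{-1/3}$. The integral of $\varepsilon_u$, the replacement of $e^{-\alpha u/s}$ by 1, and the tails of the two main integrals are therefore absorbed by the error in (8). $\square$

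**Theorem 2** *Fix $r$ and $\alpha$. Under the $N_r+\Gamma$ model the following hold.*

1. *Fix $\epsilon>0$. If $n$ is sufficiently large and (1) holds, then MC is consistent whenever*
$$\ell_-\ge(\kappa+\epsilon)\,\frac{\ell_+^2}{s}.$$
2. *Let $n_0(a,b)$ be the least integer such that MC is consistent on every tree with at least $n_0(a,b)$ leaves and all edge lengths in $[a,b]$. For fixed $b$, as $a\to0$,*
$$n_0(a,b)\sim\frac{\kappa\,b^2}{2a^2}.$$
*Moreover, $\kappa$ cannot be reduced in Part 1.*
3. *For each $n$, take any tree with $n$ leaves, and give it independent exponential edge lengths with a fixed mean $\mu$. With probability tending to 1, all limit trees miss the same set of edges. The size of this set converges in distribution to a Poisson variable with mean $4\kappa/9$. In particular,*
$$\mathbb P(\text{MC is consistent})\longrightarrow e^{-4\kappa/9}.$$

**Remark:** In Part 3 the lengths are drawn once and shared by all sites. For the Jukes–Cantor model with $\alpha=1$, we have $\kappa=26/27$, and the limiting probability is $e^{-104/243}\approx0.65$. This holds however large the fixed mean $\mu$ may be.

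**Proof of Theorem 2** *Part 1:* Suppose that $T'\ne T$ is a limit tree. By Theorem 1, Lemma 3 applies to it.

A new split with at most one cut of size two contributes at most $\ell_+^2$ to $s^2W_2$. By Lemma 1(2), any other new split arises from an interchange at an edge $e$, and $e\in D$. Its contribution, less $\tau(e)$, is $x_1(e)$ or $x_2(e)$, and so is also at most $\ell_+^2$. Distinct splits of this kind use distinct edges, because the two splits obtained at $e$ are incompatible.

Hence $M(T')\le d\ell_+^2$. Since $s\,\ell(D)\ge(\kappa+\epsilon)d\ell_+^2$, equation (8) gives $\Delta(T')>0$ for large $n$, a contradiction.

*Part 2:* Suppose that $n\ge(\kappa+2\epsilon)b^2/(2a^2)$ and that $a$ is small. Then
$$\ell_-s\ge(2n-3)a^2\ge(\kappa+\epsilon)b^2.$$
Also $b\sqrt{\kappa(2n-3)}\le s\le2nb$, so (1) holds and Part 1 applies.

Conversely, let $0<\epsilon<\kappa$ and $n=\lfloor(\kappa-\epsilon)b^2/(2a^2)\rfloor$. In any tree with $n$ leaves, choose an interior edge $e$. Give length $b$ to one neighbouring edge at each end of $e$, and length $a$ to all other edges. Then $as\to(\kappa-\epsilon)b^2$, and (1) holds. For the interchange that joins the two long edges, the right side of (8) is
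$$as-\kappa(b-a)^2+o(1)\longrightarrow-\epsilon b^2.$$
So MC is inconsistent for small $a$. This proves both assertions.

*Part 3:* Condition (1) holds with probability tending to 1. The right side of (8) and the bound in Theorem 1(1) are homogeneous in the lengths, so we may measure lengths in units of $\mu$.

Call an edge *short* if its length is at most $(\log^6n)/n$. By Chebyshev's inequality, Markov's inequality and union bounds, the following hold with probability tending to 1, for any fixed $C$:

- $|s-2n|\le n^{2/3}$ and $1\le\ell_+\le2\log n$;
- at most $\log^3n$ edges have length at most $2C(\log^2n)/n$;
- at most $\log^7n$ edges are short, and no two short edges are adjacent;
- $|2n\ell(e)-\kappa x_i(e)|>n^{-1/5}$ for every interior edge $e$ and $i=1,2$.

For the last item, $\ell(e)$ is independent of $x_i(e)$ and has density at most 1, so each inequality fails with probability at most $n^{-6/5}$.

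Assume these events. By Theorem 1(1), the edges missed by a limit tree have average length at most $C(\log^2n)/n$. At least half of them have at most twice this length, so $d\le2\log^3n$. Hence $\ell(D)\le2C(\log^5n)/n$, and every missed edge is short.

Since short edges are nonadjacent, a limit tree is obtained by making one of the two interchanges at each edge of some set $D$ of short interior edges. Lemma 3 applies to every tree of this form, and the right side of (8) equals
$$\sum_{e\in D}\big(2n\ell(e)-\kappa x_{i(e)}(e)\big)+o(n^{-1/5}),$$
uniformly over these trees. Here $i(e)$ records the interchange used at $e$.

A limit tree minimizes this expression. By the fourth event, it misses exactly the interior edges for which
$$\ell(e)<\frac{\kappa\,x(e)}{2n},\qquad\text{where }x(e)=\max\{0,x_1(e),x_2(e)\}. \tag{10}$$
(All such edges are short, because $x(e)\le\ell_+^2$.)

It remains to count these edges. The quantity $x(e)+\tau(e)$ is the largest of the three sums of products obtained by pairing $\ell_1,\dots,\ell_4$. It therefore equals $\xi_1\xi_2+\xi_3\xi_4$, where $\xi_1\le\dots\le\xi_4$ are the order statistics. Their successive increments, starting from 0, are independent exponentials with means $\frac14,\frac13,\frac12,1$. Thus
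$$\mathbb Ex(e)=\frac5{24}+\frac{193}{72}-2=\frac89.$$
Let $Z_e$ be the indicator of (10). Then $\mathbb EZ_e=(1+o(1))\,4\kappa/(9n)$, and $\sum_e\mathbb EZ_e\to4\kappa/9$.

Call two indicators neighbours if they involve a common edge length. Each indicator has boundedly many neighbours and is independent of the family of its non-neighbours. In this situation the Chen–Stein theorem [1] bounds the total variation distance between $\sum Z_e$ and a Poisson variable of the same mean by a constant multiple of
$$\sum_e(\mathbb EZ_e)^2+\sum_{e\ne e'\text{ neighbours}}\big(\mathbb EZ_e\,\mathbb EZ_{e'}+\mathbb E[Z_eZ_{e'}]\big).$$
If $Z_e=Z_{e'}=1$, then either both edges are short or one of at most eight adjacent lengths exceeds $2\log n$. So $\mathbb E[Z_eZ_{e'}]=O(n^{-2}\log^{12}n)$, and the bound tends to zero. $\square$

## 4 Remarks

The conclusion of Theorem 1(2) depends both on the method and on the variation in rates.

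**Proposition 1** *Fix $r$, $\alpha$ and $b>0$. For all sufficiently small $a>0$ and every $n\ge6$, there is a tree with $n$ leaves and edge lengths in $[a,b]$ on which*

1. *MP is inconsistent under $N_r+\Gamma$;*
2. *MC is inconsistent under the symmetric two-state model with $\lambda\equiv1$.*

*Proof:* Take the caterpillar with leaves $1,\dots,n$ in order. Give length $b$ to the edges incident with leaves 1 and 3, and length $a$ to all others. Obtain $T'$ by exchanging leaves 2 and 3.

*Part 1:* With probability at least $1-6a$, there is no substitution on the six edges connecting leaves 2, 4 and 5. These leaves then share a state $z$. In Fitch's algorithm [5], the subtree on $4,\dots,n$ receives the set $\{z\}$, and so acts as a single leaf in state $z$. On this event, $L(F,T)-L(F,T')$ is 1 if $F(1)=F(3)\ne z$, and 0 otherwise. The probability of the former case tends to a positive constant as $a\to0$, uniformly in $n$. Since $|L(F,T)-L(F,T')|\le1$ always, $T'$ has the smaller expected score when $a$ is small.

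*Part 2:* Let $p_a,p_b$ be the probabilities of a change across edges of the two lengths, and let $t=p_a/(1-p_a)$. Let $h(z)$ be the probability that leaves $4,\dots,n$ are all in state 0, given state $z$ at the neighbour of leaf 3.

The ratio $R=h(1)/h(0)$ satisfies $R=(t+tR')/(1+t^2R')$, where $R'$ is the corresponding ratio for leaves $5,\dots,n$. Induction along the caterpillar gives $R'\le1$, so $R\le2t$. The split with side $\{1,2\}$ therefore has probability at most $(2p_a+2t)h(0)$. The split with side $\{1,3\}$ has probability at least $(1-p_a)^2p_b^2h(0)$, which is greater when $a$ is small. All other splits of the two trees agree. $\square$

Theorem 1 also gives an identifiability statement. For fixed $r,\rho,\alpha,a,b$ and sufficiently large $n$, two $\Gamma$-models with edge lengths in $[a,b]$ and different trees have different distributions. This holds even though the rate matrices may vary across both edges and sites. In contrast, unrestricted mixtures can make different trees indistinguishable [12].

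Adding a proportion (less than 1) of invariable sites does not change the limit trees, so all our consistency statements extend to that case. On the other hand, the proofs use the behaviour of the gamma density near zero. They do not cover its common approximation by a fixed number of rate classes.

The constant $C$ in Theorem 1 is not explicit, and a useful value for the models applied in practice would be welcome. It would also be interesting to treat rate distributions that are thinner near zero, such as the lognormal, and to find the analogue of Theorem 2(3) for birth–death trees, whose edge lengths are dependent.
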